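# Greedy Composite Neural Network: Frozen Two-Input Nodes Match End-to-End Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies composite neural networks grown one node at a time from pre-trained components. Each node reads at most two earlier outputs, is fitted to the label by least squares, and is then frozen. The designer chooses the wiring and one global activation scale, but none of the weights. Known guarantees compare such a network with its best component or with the best linear combination of the components. We prove that it can match any deep network on the same components. Under a non-degeneracy condition on second moments, the root mean squared error of any bounded arithmetic circuit with $W$ gates and depth $D$ is matched within $\varepsilon$ by a greedy network with $O(W(D+\log(1/\varepsilon)))$ nodes.

It follows that greedy networks come arbitrarily close to the Bayes loss. When the wiring is selected on held-out data, they attain the nonparametric rates of deep ReLU networks up to logarithmic factors.

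## I. Introduction

Large predictors are often assembled from models that have already been trained. A convenient procedure is to combine two available models, fit the few new weights to the label, freeze the result, and repeat. No gradient then passes through an earlier node. The procedure goes back to Ivakhnenko [2].

Yang and Chen [1] use it in their two construction algorithms for composite neural networks, with linear nodes and scaled logistic nodes. Their theory concerns the "No-Worse" property: the composite network should have a lower loss than each component. They leave open how the components should be connected, and when further additions cease to help. Their best experimental results come from re-opening frozen weights. This raises the question of how much is lost by greedy training and freezing.

One would expect the loss to be large. The hidden units of a deep network need not resemble the label, whereas every greedy node is forced to be a prediction of it. A greedy node has no reason to keep a feature that becomes useful only many layers later. The strongest result we know in this setting, due to Bateni et al. [5], reaches the best *linear* combination of the inputs.

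We show that, with suitable wiring, very little is lost. The least-squares weights of a node depend on its inputs, so they can be controlled by preparing those inputs. Repeated fits among three predictors produce a whole disc of auxiliary predictors, each at a cost logarithmic in the precision. An arbitrary feature can travel through the network as a small perturbation of an auxiliary predictor. The auxiliary predictors then force each fit to perform a prescribed arithmetic operation on the perturbations.

Our contributions are the following. (1) We prove that greedy networks match arbitrary circuits and deep networks, with a near-linear number of nodes when the depth is logarithmic. (2) We prove that fully trained quadratic nodes, which have no scale parameter, also approach the Bayes loss. (3) We bound the test loss of an exhaustive search over wirings.

Section II defines the model and Section III gives the analysis. Section IV presents the construction, Section V treats test data, and Sections VI and VII discuss related work and open problems. Complete proofs are in the appendix.

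## II. Concept of Greedy Composite Network

Let $f=(f_1,\dots,f_K)\in[-1,1]^K$ be the outputs of the components, and let $y\in[-1,1]$ be the label. Their joint law may be a population or the empirical law of a training set. Raw features may be listed among the components. We regard every network as a continuous function on the cube $[-1,1]^K$.

**Table I. Summary of notations**

| notation | definition |
|---|---|
| $\langle u,v\rangle$, $\lVert u\rVert$ | $\mathbb E[uv]$ and $\langle u,u\rangle^{1/2}$ |
| $\lVert u\rVert_\infty$ | supremum norm on the cube |
| $\mathcal E(g)$ | the loss $\lVert g-y\rVert^2$ |
| $m$, $\mathcal E^*$ | $\mathbb E[y\mid f]$ and the Bayes loss $\mathcal E(m)$ |
| $H$ | continuous functions $x$ with $\mathbb Ex=0$ and $\langle x,y\rangle=1$ |
| $x\wedge x'$ | point of least norm on the line through $x$ and $x'$ |

Following [1], an activation $\sigma$ is scaled around a point $t_0$:
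$$S_M(t)=\frac{M}{\sigma'(t_0)}\big(\sigma(t_0+t/M)-\sigma(t_0)\big).$$

A *greedy network at scale $M$* is a finite sequence of nodes, one of which is the output. Each node has one of the forms
$$L(u,v)=\theta_0+\theta_1u+\theta_2v,\qquad SL(u)=S_M(\theta_0+\theta_1u),$$
where $u,v$ are components or earlier nodes. **The weights of each node minimize the loss of that node.** Ties are broken by any fixed measurable rule, and a node without a minimizer is not allowed. A node may feed several later nodes. We write $L(u)$ for $L(u,u)$.

Our benchmark is a *circuit*: a sequence of gates of the form $\lambda_0+\lambda_1u+\lambda_2v$ or $u^2$, where $u,v$ are components or earlier gates. All coefficients, and all gate values on the cube, are at most $10$ in absolute value. The coefficients are otherwise arbitrary and may have been trained end to end. Products are available because $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$.

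**Example 1.** Let $K\ge3$, let the $f_j$ be independent and uniform on $[-1,1]$, and let $y=\frac1{2K}\sum_jf_j+\frac12\prod_jf_j$. The product is orthogonal to every function of fewer than $K$ components and to every polynomial of degree below $K$. Thus none of its partial products helps to explain it. Nevertheless, Theorem 1 below gives a greedy network with loss at most $\varepsilon^2$ and $O_K(\log(1/\varepsilon))$ nodes.

## III. Theoretical Analysis

We use the following assumptions.

- **A1. Linearly independent components.** $K\ge3$, and $1,f_1,\dots,f_K$ are linearly independent in $L^2$.
- **A2. Pairwise improvement.** $\operatorname{Cov}(f_j,y)\ne0$ for all $j$, and $\mathcal E(L(f_i,f_j))<\mathcal E(L(f_i))$ for all $i\ne j$.
- **A3. Activation.** $\sigma$ is continuous and non-decreasing, it is $C^3$ near $t_0$, and $\sigma'(t_0)\sigma''(t_0)\ne0$.

A2 is a strict No-Worse property for pairs. Write $c_j=\operatorname{Cov}(f_j,y)$. Under A1, it fails only if some $c_j=0$ or some $c_j\operatorname{Var}f_i=c_i\operatorname{Cov}(f_i,f_j)$, that is, only on at most $K^2$ hyperplanes. A3 holds for the logistic function and the hyperbolic tangent at any $t_0\ne0$.

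**Theorem 1.** *Assume A1–A3. There is a constant $C$ with the following property. For every circuit $\varphi$ with $W$ gates and depth $D\ge1$, every $0<\varepsilon\le1$, and every $M\ge C^D\varepsilon^{-6}$, there is a greedy network $g$ at scale $M$ with at most $CW\log M$ nodes such that*
$$\sqrt{\mathcal E(g)}\le\sqrt{\mathcal E(\varphi)}+\varepsilon .$$
*Moreover, $g$ is within $\varepsilon$ of $\operatorname{span}\{1,f_1,\dots,f_K,\varphi\}$ in the supremum norm.*

*The constant depends only on $K$, $\sigma$, $t_0$ and the moments of $(f,y)$ of order at most two. One constant serves for all laws whose moments are close enough to the given ones.*

The conclusion holds for every sufficiently large scale, so the target is encoded in the wiring alone.

**Corollary 1.** *Assume A1–A3. Let $G$ be a feedforward network on $f$ with ReLU, logistic or linear units. Suppose it has depth $D$ and $W$ weights and biases, each of magnitude at most $\Lambda$, where $\Lambda\ge1$. Put $p=D\log(2\Lambda W)+\log(1/\varepsilon)$. Then some greedy network $g$ with $O(WDp^2)$ nodes satisfies $\sqrt{\mathcal E(g)}\le\sqrt{\mathcal E(G)}+\varepsilon$. In particular, the infimum of the loss over all greedy networks and scales is $\mathcal E^*$.*

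### A. Linear Composite Network

If $\operatorname{Cov}(u,y)\ne0$, the *position* of $u$ is
$$\hat u=\frac{u-\mathbb Eu}{\operatorname{Cov}(u,y)}\in H.$$
For $x,x'\in H$ with $\|x-x'\|>0$, their *merge* is
$$x\wedge x'=x+\frac{\langle x,x-x'\rangle}{\|x-x'\|^2}(x'-x).\tag{1}$$
The next lemma is a form of the geometric description in [5].

**Lemma 1.** *We have $L(u)=\mathbb Ey+\hat u/\|\hat u\|^2$, with loss $\operatorname{Var}y-\|\hat u\|^{-2}$. If $\|\hat u-\hat v\|>0$, the position of $L(u,v)$ is $\hat u\wedge\hat v$.*

Consider a plane in $H$ and take its point of least norm as the origin. By Pythagoras, a merge in this plane is the foot of the perpendicular from the origin to the line through two points. Call a triangle *strict* if its vertices are not collinear and the merge of any two differs from both. By A1 and A2, the triangle $\hat f_1,\hat f_2,\hat f_3$ is strict. A set is *$\delta$-dense* in a region if every point of the region is within $\delta$ of it.

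**Lemma 2.** *For every strict triangle and every $\delta>0$, there is $R\in(0,1]$ such that finitely many merges produce a set that is $\delta R$-dense in the annulus $R\le|z|\le4R$.*

The proof uses Neuberg's theorem that the third pedal triangle is similar to the original one [6]. A coarse net can then be refined at a fixed radius, in the spirit of the Solovay–Kitaev theorem [7].

**Lemma 3.** *There is an absolute constant $\delta_0>0$ with the following property. Let $R\le1$, and let $X$ be $\delta_0R$-dense in the annulus $R\le|z|\le4R$. For $0<\eta\le1/2$, every point of the disc $|z|\le R$ is within $\eta$ of a point obtained from $X$ by $O(\log(1/\eta))$ merges.*

To pass to higher dimensions, let $Z$ be the closure, in the supremum norm, of the positions of all nodes that can be built with the node types in use. It is closed under merges. A finite-dimensional affine subspace $A\subset H$ is *filled* if $Z$ contains a neighborhood in $A$ of its point of least norm. We only consider subspaces on which $\|\cdot\|$ separates points.

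**Lemma 4.** *Let $A$ be filled, with $\dim A\ge2$. Let $b\in Z\setminus A$ satisfy $\langle b,x-b\rangle\ne0$ for some $x\in A$. Then the affine hull of $A$ and $b$ is filled.*

By Lemmas 2–4 and A2, linear nodes fill the affine hull of $\hat f_1,\dots,\hat f_K$. Let $\mathcal B\subset Z$ be an open ball in this hull, centered at its point of least norm.

### B. Complicated Composite Network

Choose three linear nodes whose positions form a strict triangle in $\mathcal B$. Let $\Pi$ be their plane and $o$ its point of least norm. Since $\mathcal B$ is a sublevel set of the norm, $o\in\mathcal B$. Identify $\Pi-o$ isometrically with $\mathbb R^2$. Apply Lemma 2 in $\Pi$ with $\delta=\delta_0/2$, and fix the resulting $R$ and finite net.

For a continuous function $\varphi$, define
$$\pi\varphi=\varphi-\mathbb E\varphi-\operatorname{Cov}(\varphi,y)\,o-\operatorname{proj}_{\Pi-o}\varphi .$$
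The space $\Pi-o$ is orthogonal to $1$, $y$ and $o$. Hence $\pi$ is a linear projection, bounded in the supremum norm, that annihilates $1$ and $\Pi$.

Each $x\in H$ decomposes as $x=o+z+h$, with $z\in\Pi-o$ and $h=\pi x$. We write $x=(z,h)$, and call $z$ the *carrier* and $h$ the *payload*. Then
$$\langle(z,h),(z',h')\rangle=\langle z,z'\rangle+\langle o+h,o+h'\rangle.\tag{2}$$
A position is *$\rho$-placed* if its carrier satisfies $\rho\le z_1\le R/4$ and $|z_2|\le z_1/10$.

The next lemma says that wiring can impose arbitrary weights on small payloads, whether or not they help to predict $y$.

**Lemma 5.** *There is $c_0>0$ with the following property. Let $\Lambda\ge1$. Suppose two nodes have $\rho$-placed positions with payloads $h_1,h_2$, where $\Lambda\|h_i\|_\infty\le c_0\rho^2$. Let*
$$|\lambda_1|,|\lambda_2|\le\Lambda,\qquad |z'-(\rho/10,0)|\le\rho/200,\qquad 0<\eta\le\rho/500.$$
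*Then $O(\log(\Lambda/\eta))$ further linear nodes produce a position within $\eta$ of $(z',\lambda_1h_1+\lambda_2h_2)$ in the supremum norm. This position is $(\rho/20)$-placed.*

In [1], scaling serves to make the nonlinear part of the activation negligible. Lemma 5 allows us to isolate that part and amplify it.

**Lemma 6.** *Fix $C_0$. For all large $M$ and every node $u$ whose position satisfies $\|x\|_\infty\le C_0$, the node $SL(u)$ exists. Its position is $x^S=x+O(1/M)$, and there are scalars $a,b=O(1)$ with*
$$M^{-1}\pi(x^2)=a\,\pi x^S+b\,\pi x+O(M^{-2}).$$
*The errors are in the supremum norm and are uniform in $u$.*

Section IV assembles these lemmas into the network of Theorem 1.

### C. Fully Trained Nonlinear Nodes

The Bayes loss can also be approached without a scale parameter. Let $Q(u)$ be the least-squares fit $\theta_0+\theta_1u+\theta_2u^2$. In a network of $L$ and $Q$ nodes, every coefficient is trained and every node is no worse than its inputs. We need one more instance of strict improvement.

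- **A4.** For some linear combination $u$ of the components and some $j$,
$$\mathcal E(L(Q(u),f_j))<\mathcal E(Q(u))<\mathcal E(L(u)).$$

**Theorem 2.** *Under A1, A2 and A4, the infimum of the loss over greedy networks of $L$ and $Q$ nodes is $\mathcal E^*$.*

An assumption of this kind is necessary. If the second inequality in A4 fails for every $u$, as it does in Example 1, then every such network is almost surely affine in $f$.

## IV. Composite Network Construction

Fix $\rho_0<R/16$ so small that the point $((2\rho_0,0),0)$ lies in $\mathcal B$. Since $\mathcal B\subset Z$, there are $K$ linear nodes near this point whose positions are linearly independent, are $\rho_0$-placed with strict inequalities, and have payloads of supremum norm below $c_0\rho_0^2/2$. Call them the *input nodes*. These nodes, the triangle spanning $\Pi$, the net in $\Pi$, and their ancestors form the *frame*. It is a finite network that does not depend on $\varphi$, $\varepsilon$ or $M$.

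Put $\alpha=M^{-1/3}$ and $\eta=M^{-2}$. A node with payload $h$ *stores $u$ with error $\tau$* if $\|h/\alpha-\pi u\|_\infty\le\tau$. If this node is $\rho$-placed, set
$$\tilde u=u-\pi u+h/\alpha,\qquad x_0=((\rho/10,0),0),\qquad \psi=\tilde u-\mathbb E\tilde u-\operatorname{Cov}(\tilde u,y)\,x_0 .$$
Then $\|\tilde u-u\|_\infty\le\tau$. The function $\psi$ is centered and orthogonal to $y$, so the three *probes*
$$x_j=x_0+j\alpha\psi,\qquad j\in\{-1,0,1\},\tag{3}$$
lie in $H$. The probe $x_j$ has payload $jh$ and carrier $(\rho/10,0)+O(\alpha)$, so Lemma 5 can approximate it.

The probes satisfy
$$\alpha\psi=x_1-x_0,\qquad4\alpha x_0\psi=x_1^2-x_{-1}^2,\qquad2\alpha^2\psi^2=x_1^2+x_{-1}^2-2x_0^2.\tag{4}$$
Hence $\alpha^2\tilde u^2$ is a linear combination of $1$, the $x_j$ and the $x_j^2$, with bounded coefficients. Recovering squares from finite differences of a smooth activation is a classical device [8].

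**Algorithm 1: Wiring a circuit.** Every use of Lemma 5 has precision $\eta$.

1. Build the frame.
2. Use Lemma 5 to multiply the payloads of the input nodes by $\alpha$. Combine them into nodes storing $f_1,\dots,f_K$.
3. Process the gates in order.
   - For $\lambda_0+\lambda_1u+\lambda_2v$, apply Lemma 5 with weights $\lambda_1,\lambda_2$.
   - For $u^2$, build the three probes and apply $SL$ to each. Using (4) and Lemma 6, combine the six payloads into $M^{-1}\alpha^2\pi(\tilde u^2)$. Then multiply the payload by $M/\alpha$.
4. Build the probes $x_0,x_1$ of $\varphi$ and output their linear fit. In the nearly degenerate case specified in the appendix, output the first probe.

The numbers computed by the algorithm are used only to decide which nodes to connect. Every weight in the resulting network comes from that node's own least-squares problem.

## V. Prediction on Test Data

Yang and Chen select among candidate networks by their loss on held-out data. Theorem 1 gives a guarantee for this kind of selection.

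Take $2N$ independent samples, with $N\ge2$, and a node budget $n$. On the first half, train every wiring with at most $n$ nodes at every scale $M\in\{2,4,\dots,2^n\}$. Clip the outputs to $[-1,1]$. Let $g_N$ be the candidate with the smallest loss on the second half.

**Theorem 3.** *Suppose the population satisfies A1–A3. There is a constant $C$ such that, for every circuit $\varphi$ with $W$ gates and depth $D$, and every $n\ge CW(D+\log N)$,*
$$\mathbb E\,\mathcal E(g_N)-\mathcal E^*\le C\Big(\mathcal E(\varphi)-\mathcal E^*+\frac{n\log(2n)}N\Big).$$

For example, suppose $m$ is approximated with squared error $W^{-2r}\operatorname{polylog}W$ by ReLU networks with $W$ polynomially bounded weights and depth $O(\log W)$. Convert these networks to circuits as in the proof of Corollary 1, and take $W\approx N^{1/(2r+1)}$. With the corresponding budget,
$$\mathbb E\,\mathcal E(g_N)-\mathcal E^*\le N^{-2r/(2r+1)}\operatorname{polylog}N .$$
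Schmidt-Hieber [10] constructs such approximations for compositions of Hölder functions. His rates for jointly trained deep networks are therefore attained, up to logarithms, by networks in which no two nodes are ever trained together.

## VI. Related Work

**Stacking and composite networks.** Fitting a model to the outputs of other models is stacking [11]. Ivakhnenko's polynomial networks [2] iterate it with two-input least-squares nodes. Theorem 2 shows that such networks can reach the regression function when linear and quadratic nodes are both allowed and earlier nodes may be reused. The scaled activation and the No-Worse property come from [1].

**Networked information aggregation.** Kearns, Roth and Ryu [3] study learners on a directed acyclic graph who pass on only their predictions. Their benchmark is the best linear predictor, or more generally the span of the learners' own hypothesis classes. Sharp rates on paths appear in [4].

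The closest work is that of Bateni et al. [5]. They recover the best linear predictor exactly, for every distribution, with agents that see two parents and one feature. They use the foot-of-perpendicular description, and a similarity between constructed triangles, to reach the origin of the plane. Lemmas 2 and 3 show that every point near the origin can be approximated efficiently. This gives control over the weights and allows a nonlinear benchmark.

**Greedy and layer-wise training.** Cascade-correlation [12] and greedy approximation [13] fit new units to residuals and collect them in an output sum. Layer-wise training can work well in practice [14], and it provably learns staircase functions, whose intermediate monomials are correlated with the label [15]. Without such correlations, there is evidence that it fails on standard architectures [16], [17]. Theorem 1 needs no correlation for the intermediate features, at the price of a specially designed architecture.

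**Universality by emulation.** Abbe and Sandon [18] emulate learning algorithms by gradient descent, choosing both the architecture and the initial weights. Pensia et al. [19] approximate a network by pruning a random one, with logarithmic overhead. In our setting the weights are neither chosen nor random, since each is fixed by a local fit to the same label.

## VII. Conclusions

Under a condition on second moments, greedy training with frozen nodes can match any deep network on the same components. For logarithmic depth and polynomially bounded weights, the overhead in size is polylogarithmic. With suitable wiring, improvements need not stop before the Bayes loss.

The results have several limits. Algorithm 1 needs the target circuit, and the search in Section V is exhaustive, so we give no efficient method for finding a good wiring. Nodes are fitted exactly and reused, unlike those in the trees of [1]. We have not quantified how the constants depend on $K$ and on the conditioning of the components. A3 also excludes scaling around an inflection point, which is the choice made in the experiments of [1]. It remains open whether the size bound of Theorem 1 holds at a fixed scale, or for the nodes of Theorem 2.

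## References

[1] M.-C. Yang and M. C. Chen, "Composite neural network: Theory and application to PM2.5 prediction," *IEEE Trans. Knowl. Data Eng.*; arXiv:1910.09739.

[2] A. G. Ivakhnenko, "Polynomial theory of complex systems," *IEEE Trans. Syst. Man Cybern.*, vol. 1, 1971.

[3] M. Kearns, A. Roth, and E. Ryu, "Networked information aggregation via machine learning," *SODA*, 2026; arXiv:2507.09683.

[4] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam, "Optimal rates for agentic networked information aggregation," arXiv:2609.05318, 2026.

[5] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam, "Optimal networks for agentic information aggregation," arXiv:2609.35537, 2026.

[6] H. S. M. Coxeter and S. L. Greitzer, *Geometry Revisited*. MAA, 1967.

[7] C. M. Dawson and M. A. Nielsen, "The Solovay–Kitaev algorithm," *Quantum Inf. Comput.*, vol. 6, 2006.

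[8] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, 1999.

[9] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[10] J. Schmidt-Hieber, "Nonparametric regression using deep neural networks with ReLU activation function," *Ann. Statist.*, vol. 48, 2020.

[11] D. H. Wolpert, "Stacked generalization," *Neural Networks*, vol. 5, 1992.

[12] S. E. Fahlman and C. Lebiere, "The cascade-correlation learning architecture," *NIPS*, 1989.

[13] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[14] E. Belilovsky, M. Eickenberg, and E. Oyallon, "Greedy layerwise learning can scale to ImageNet," *ICML*, 2019.

[15] E. Abbe, E. Boix-Adsera, M. Brennan, G. Bresler, and D. Nagaraj, "The staircase property: How hierarchical structure can guide deep learning," *NeurIPS*, 2021.

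[16] Z. Allen-Zhu and Y. Li, "Backward feature correction: How deep learning performs deep (hierarchical) learning," *COLT*, 2023.

[17] B. Barak, B. L. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang, "Hidden progress in deep learning: SGD learns parities near the computational limit," *NeurIPS*, 2022.

[18] E. Abbe and C. Sandon, "Poly-time universality and limitations of deep learning," arXiv:2001.02992, 2020.

[19] A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, and D. Papailiopoulos, "Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient," *NeurIPS*, 2020.

## Appendix: Details of Proofs

### Proof of Lemma 1

The first claim is simple linear regression on the centered variable $\hat u$, which satisfies $\langle\hat u,y\rangle=1$.

The fit $L(u,v)$ is no worse than $L(u)$, so it has nonzero covariance with $y$. Its position lies in $\operatorname{span}\{\hat u,\hat v\}\cap H$, which is the line through $\hat u$ and $\hat v$. By the first claim, minimizing the loss amounts to minimizing the norm on this line. ∎

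### Proof of Lemma 2

Identify the plane with $\mathbb C$. For nonzero $u,v$, write $u\sim v$, and call them parallel, if $u/v$ is real. Call a triangle $(a,b,c)$ *good* if each of the triples
$$(a,b,c),\qquad(b-c,\ c-a,\ a-b),\qquad(a(b-c),\ b(c-a),\ c(a-b))$$
consists of nonzero, pairwise non-parallel numbers. The second condition says that the vertices are not collinear. By the cross-ratio criterion, the third then says that their circumcircle misses $0$.

**Step 1: a good triangle can be constructed.** The vertices of a strict triangle are nonzero. Suppose $a\not\sim b$, and let $d=a\wedge b$. The line $ab$ misses $0$, and $d\ne a,b$. Hence $d\not\sim a$, $d\not\sim b$, and $b,c,d$ are not collinear.

The circle through $0,b,d$ has diameter $[0,b]$. It misses $c$, since otherwise $b\wedge c=c$. So $(b,c,d)$ is good provided $c\not\sim b$ and $c\not\sim d$.

If two vertices are parallel, label them $a$ and $c$; all these conditions then hold. Otherwise they hold for some labeling, unless
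$$b-c\sim ia,\qquad c-a\sim ib,\qquad a-b\sim ic.$$
In this last case $(a,b,c)$ is itself good. Indeed, if $0$ were on its circumcircle, then $a^2\sim b^2\sim c^2$. The three non-parallel vectors would be pairwise perpendicular, which is impossible in a plane.

**Step 2: self-similarity.** Let $(a,b,c)$ be good. Put
$$a'=b\wedge c,\qquad b'=c\wedge a,\qquad c'=a\wedge b,\qquad P=(a-b)(b-c)(c-a).$$
Let $[a,b]=\operatorname{Im}(\bar ab)$ and $\Delta=[a,b]+[b,c]+[c,a]\ne0$. Formula (1) and the identity $[b,c]a+[c,a]b+[a,b]c=0$ give
$$a'=\frac{i[b,c]}{\bar b-\bar c},\qquad b'-c'=\frac{i\Delta\,\bar a}{(\bar c-\bar a)(\bar a-\bar b)} .$$
Therefore
$$a'\sim i(b-c),\qquad b'-c'\sim\frac{iP}{a(b-c)},\qquad a'(b'-c')\sim\frac Pa,\tag{5}$$
and likewise after cyclic permutation. In particular $(a',b',c')$ is good, so the construction can be repeated.

Iterating (5) gives
$$a'''\sim(P'/P)\,a,\qquad b'''-c'''\sim(P''/P')(b-c).$$
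Multiplying the cyclic versions of (5) gives $P'\sim iP^2/(abc)$ and $a'b'c'\sim iP$. Hence $P''/P'\sim iP'/(a'b'c')\sim P'/P$.

After division by $P'/P$, the third triangle thus has vertices $t_aa,t_bb,t_cc$ with real coefficients, and sides parallel to those of $(a,b,c)$. This forces $t_a=t_b=t_c$. So
$$(a''',b''',c''')=\lambda(a,b,c)\quad\text{for some complex }\lambda\ne0.$$
Also $|a'|^2<|b||c|$, and cyclically, so $|abc|$ decreases strictly at each step. Hence $|\lambda|<1$.

**Step 3: density.** Let $X$ be the set generated from the good triangle by merges. Merges commute with multiplication by $\lambda$, so $\lambda X\subset X$. Let $Y$ be the closure of the increasing union $\bigcup_{n\ge0}\lambda^{-n}X$. Then $Y$ is closed under merges and $\lambda Y=Y$. We show that $Y=\mathbb C$. Fix $n_k\to\infty$ with $(\lambda/|\lambda|)^{n_k}\to1$.

Call a line $\ell$ through $0$ *occupied* if it contains a nonzero $v\in Y$. For $x\in Y$, the points $x\wedge\lambda^{-n_k}v$ converge to the projection of $x$ onto $\ell^\perp$. So this projection maps $Y$ into $Y$. Since $Y\not\subset\ell$, the line $\ell^\perp$ is occupied too. It follows that a line is occupied exactly when projection onto it maps $Y$ into $Y$. In particular, the occupied lines form a closed set.

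For each $n$, one of $\lambda^nb,\lambda^nc$ is not parallel to $a$. Its merge with $a$ is a nonzero point of the circle with diameter $[0,a]$, and these points tend to $0$. So infinitely many lines are occupied, and they accumulate at an occupied line $\ell$.

Take a nonzero $x\in Y\cap\ell$. Projecting onto an occupied line at angle $\theta$ and back multiplies $x$ by $\cos^2\theta$. Since $\theta$ can be arbitrarily small and nonzero, $Y$ contains the segment $[0,x]$. Multiplication by $\lambda^{-n_k}$ and a limit give the whole ray through $x$. Projection gives a second ray at an acute angle to it.

If $Y$ contains two distinct rays and $p\ne0$ makes an acute angle with both, then $p\in Y$. Indeed, the line through $p$ perpendicular to $p$ meets the rays in two points whose merge is $p$. Repeating this observation gives $Y=\mathbb C$.

By compactness, for some $n$ a finite subset of $\lambda^{-n}X$ is $\delta$-dense in $1\le|z|\le4$. Take $R=|\lambda|^n$. ∎

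### Proof of Lemma 3

A point $z$ with $|z|\le R$ is the midpoint of a chord of the circle of radius $2R$, and it is the merge of the endpoints. This merge is locally Lipschitz with an absolute constant. It therefore suffices to approximate a point $p$ with $|p|=2R$.

**Local coordinates.** For small $s>0$, give the point $p\exp(s^2q/2+is\xi)$ the coordinates $(\xi,q)$, with the maximum norm. The line whose foot is $(\xi_0,q_0)$ has equation
$$q=q_0-2s^{-2}\log\cos\big(s(\xi-\xi_0)\big).$$
For two points with coordinate differences $\Delta\xi,\Delta q$ and mean abscissa $\xi_{\rm mid}$, solving for the foot gives
$$\tan\big(s(\xi_0-\xi_{\rm mid})\big)=-\tanh(s^2\Delta q/4)\cot(s\Delta\xi/2).$$
As $s\to0$, the merge therefore converges to an operation $\wedge_0$, which returns the vertex of the parabola $q=q_0+(\xi-\xi_0)^2$ through the two points. On bounded pairs with $|\Delta\xi|\ge1/2$, the convergence is uniform and $\wedge_0$ is Lipschitz. Also, $\wedge_0$ commutes with translations.

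**Three merges improve the precision.** Let a set be $\delta$-dense in $[-3,3]^2$, with $\delta$ small. We claim that three operations $\wedge_0$ produce a point within $O(\delta^{3/2})$ of $(0,0)$.

Choose a point $x=(\xi_x,q_x)$ of the set within $\delta$ of $(2,2+4\delta)$. Then $\kappa=q_x-\xi_x^2/2$ lies in $[0,7\delta]$. Every point $x\wedge_0e$ lies on the curve $q=q_x-(\xi-\xi_x)^2$, along which
$$q-\xi^2=\kappa-2(\xi-\xi_x/2)^2 .$$
Put $\xi_*=\xi_x/2+\sqrt{\kappa/2}=1+O(\sqrt\delta)$. The point $a_*=(\xi_*,\xi_*^2)$ is on the curve, so $x\wedge_0a_*=a_*$.

Choose $e$ in the set within $\delta$ of $a_*$, and let $a=x\wedge_0e$. Then $\xi_a=\xi_*+O(\delta)$, and hence
$$q_a-\xi_a^2=\kappa-2\big(\sqrt{\kappa/2}+O(\delta)\big)^2=O(\delta^{3/2}).$$
The mirror construction gives $b$ near $(-1,1)$ with the same bound. Two points exactly on $q=\xi^2$ merge to $(0,0)$. Thus $a\wedge_0b=O(\delta^{3/2})$, as claimed.

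**Iteration.** Fix $\delta$ so that this error is at most $\delta/16$. Then fix $s_0$ so that, for $s\le s_0$, the true merges have error at most $\delta/8$, for every translate of the construction to a target in $[-3,3]\times[-3/2,3/2]$.

Suppose we have a $\delta$-dense set in $[-6,6]^2$ at scale $s$. Apply the construction at each point of a $(\delta/8)$-dense grid in the smaller rectangle. This uses $O(1)$ merges and gives a set that is $(\delta/4)$-dense there. Passing to scale $s/2$ multiplies $\xi$ by $2$ and $q$ by $4$. So the new set is $\delta$-dense in $[-6,6]^2$ at scale $s/2$.

If $s_0$ and then $\delta_0$ are small enough, $X$ starts this iteration for every $p$. After $k$ rounds we have a point within $O(2^{-k})$ of $p$. ∎

### Proof of Lemma 4

Let $A'$ be the affine hull, and take its point of least norm as the origin. The hypothesis gives $b\ne0$. Let $\Sigma$ be the sphere in $A'$ with diameter $[0,b]$.

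The foot on a non-tangent line through $b$ is its second intersection with $\Sigma$. The lines from $b$ to an open subset of $A$ have an open set of directions. Hence $Z$ contains a nonempty relatively open set $\Sigma_0\subset\Sigma$.

Let $p$ be inside $\Sigma$ and close to a fixed point of $\Sigma_0$. Since $\dim A'\ge3$, there is a direction perpendicular to both $p$ and $b$. The chord through $p$ in this direction has midpoint $p$. It is short, so its endpoints lie in $\Sigma_0$, and their merge is $p$. Thus $Z$ contains an open ball of $A'$, with some center $x\ne0$.

Take a plane through $0$ and $x$, and a strict triangle in its intersection with this ball. By Lemmas 2 and 3, $Z$ contains a disc about $0$ in this plane. Rotations fixing $0$ and $x$ preserve the ball and commute with merges, so $Z$ contains all the rotated discs. Their union is a ball about $0$. ∎

### Proof of Lemma 5

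We first suppose that every point $(p,0)$ with $|p|\le R$ is available exactly. The constants in $O(c_0)$ depend only on $\|o\|$.

**Step 1: moving one node.** Let $x=(z,h)$ be one of the two inputs. Let $x^*=(w,\lambda h)$, where
$$|\lambda|\le2\Lambda,\qquad|w|\ge\rho/10,\qquad\langle z,w\rangle\ge2|w|^2.\tag{6}$$
We reach $x^*$ in two merges. Put $\mu=4\Lambda$. We seek $X=(\zeta,\mu h)$ with $x^*\perp x^*-X$ and $X\perp X-x$. By (2), these conditions read
$$\langle w-\zeta,w\rangle=(\mu-\lambda)\langle h,o+\lambda h\rangle,\qquad\langle\zeta-z,\zeta\rangle=(1-\mu)\langle h,o+\mu h\rangle .$$
Both right sides are $O(c_0\rho^2)$ and do not involve $\zeta$.

For this step, rotate the coordinates so that $w=(r,0)$. Then $z_1\ge2r$. The first equation fixes $\zeta_1=r(1+O(c_0))$. The second becomes
$$\zeta_2^2-z_2\zeta_2=\zeta_1(z_1-\zeta_1)+O(c_0\rho^2).$$
For small $c_0$ the right side is at least $r^2/4$, so there is a real root with $|\zeta_2|\ge r/2$. The second equation also gives $|\zeta|\le2|z|$.

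Let $\nu=\lambda/\mu$, so $|\nu|\le1/2$. Define
$$p=\frac{\mu z-\zeta}{\mu-1},\qquad p'=\frac{w-\nu\zeta}{1-\nu}.$$
Then $X=\mu x+(1-\mu)(p,0)$ and $x^*=\nu X+(1-\nu)(p',0)$. Together with the two orthogonality conditions, this shows
$$X=x\wedge(p,0),\qquad x^*=X\wedge(p',0).$$
We have $|p|\le2|z|$ and $|p'|\le3|z|\le R$, so both points are available. Moreover $|p-z|\ge r/(2\mu)$ and $|p'-\zeta|\ge r/3$.

**Step 2: adding two payloads.** Return to the original coordinates. Put $h'=\lambda_1h_1+\lambda_2h_2$ and $k=\lambda_1h_1-\lambda_2h_2$. Let $J$ be rotation by a right angle, and set
$$v=Jz'-\frac{\langle k,o+h'\rangle}{|z'|^2}z',\qquad x^+=(z'+v,\,2\lambda_1h_1),\qquad x^-=(z'-v,\,2\lambda_2h_2).$$
The midpoint of $x^+$ and $x^-$ is $(z',h')$. By (2), it is orthogonal to $x^+-x^-$. Hence $x^+\wedge x^-=(z',h')$.

For small $c_0$, the carriers $w=z'\pm v$ are within $\rho/50$ of $(\rho/10)(1,\pm1)$. Thus $0.12\rho\le|w|\le0.17\rho$. For a $\rho$-placed carrier $z$,
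$$\langle z,w\rangle\ge(0.08-0.012)\rho z_1\ge0.068\rho^2\ge2|w|^2 .$$
So (6) holds, and Step 1 produces $x^+$ from the first input and $x^-$ from the second.

**Step 3: approximation.** The construction uses five merges and four auxiliary points. The arguments of each merge are bounded in the supremum norm, and their $L^2$ distance is $\Omega(\rho/\Lambda)$. By (1), errors in the auxiliary points are amplified by at most $(\Lambda/\rho)^{O(1)}$.

Approximate the four points to precision $\eta(\rho/\Lambda)^{C}$ by Lemma 3, with $C$ a large constant. Since $\eta\le\rho$, this costs $O(\log(\Lambda/\eta))$ nodes. The final carrier is within $0.007\rho$ of $(\rho/10,0)$, so it is $(\rho/20)$-placed. ∎

### Proof of Lemma 6

Write the pre-activation as $w=\theta_0+\theta_1x$. Since $\langle x,y\rangle=1$ and $\|y\|\le1$, we have $\|x\|\ge1$. Hence $\|w\|\ge|\theta|$, while $\|w\|_\infty=O(|\theta|)$.

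By A3, $|S_M(t)|\ge\frac12\min(|t|,\kappa M)$ for some $\kappa>0$. Therefore $\|S_M(w)\|=\Omega(\min(|\theta|,M))$. The choice $\theta=0$ has loss at most $1$, and any such loss requires $\|S_M(w)\|\le2$. For large $M$, minimizers thus exist and are uniformly bounded.

On bounded sets,
$$S_M(t)=t+\gamma t^2+O(M^{-2}),\qquad S_M'(t)=1+O(1/M),\qquad\gamma=\frac{\sigma''(t_0)}{2\sigma'(t_0)M}.$$
Stationarity in $\theta_1$ gives $\langle y-w,x\rangle=O(1/M)$. So $\theta_1=\|x\|^{-2}+O(1/M)$, which is bounded away from zero. The output is
$$SL(u)=\text{const}+(\theta_1+2\gamma\theta_0\theta_1)x+\gamma\theta_1^2x^2+O(M^{-2}).$$
Its covariance with $y$ is $\theta_1+O(1/M)$, which gives $x^S=x+O(1/M)$. Applying $\pi$ and dividing by $M\gamma\theta_1^2$ gives the second claim. ∎

### Proof of Theorem 1

We analyze Algorithm 1. Each use of Lemma 5 divides $\rho$ by $20$, and a $\rho$-placed position is also placed for every smaller $\rho$. Any path meets at most $K+7D+2$ uses. So throughout,
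$$\rho\ge\rho_0\,20^{-(K+7D+2)}.$$
If $C$ is large and $M\ge C^D$, every quantity of order $\alpha$ below is at most $c_0\rho^2$ and at most $\rho/500$. We prove by induction that gates at depth $d$ are stored with error at most $C_1^{d+1}\alpha\le1$, for a constant $C_1$.

**Inputs.** The positions of the input nodes form a basis of the span of the centered components. So each $\pi f_j$ is a combination of their payloads with bounded coefficients. Multiplying these payloads by $\alpha$ is allowed by Lemma 5 with $\Lambda=1$, taking both inputs equal and $\lambda_2=0$. After that, $O(K^2)$ uses with $\Lambda=O(1)$ store all the $f_j$ with error $O(\eta/\alpha)$.

**Affine gates.** Suppose the inputs are stored with error $\tau\le1$. Their payloads are $O(\alpha)$, so Lemma 5 applies. Since $\pi1=0$, the gate is stored with error at most $20\tau+\eta/\alpha$.

**Square gates.** Suppose $u$ is stored with error $\tau\le1$. Build the probes (3) to precision $\eta$ and apply $SL$ to each. By Lemma 6, all six positions have payload $O(\alpha)$ and carrier $(\rho/10,0)+O(\alpha)$. They are therefore $(\rho/20)$-placed.

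By (4) and Lemma 6, some combination of the six payloads with bounded coefficients equals
$$M^{-1}\alpha^2\pi(\tilde u^2)+O(M^{-2}).$$
Five uses of Lemma 5 produce a payload of this form, whose norm is $O(M^{-5/3})$.

The last use has $\Lambda=M/\alpha=M^{4/3}$. It is allowed because $M^{4/3}M^{-5/3}=\alpha$. It produces the payload $\alpha\pi(\tilde u^2)+O(\alpha^2)$. Since $\|\tilde u^2-u^2\|_\infty=O(\tau)$, the gate $u^2$ is stored with error $O(\tau+\alpha)$. This completes the induction.

**Output.** Let $\tilde\varphi$, $x_0$ and $x_1$ be as in Section IV, with $u=\varphi$. Build a node with position $\tilde x_0\in\Pi$ by Lemma 3, and one with position $\tilde x_1$ by Lemma 5, both within $O(\eta)$ of the probes. Then
$$\varphi'=\mathbb E\tilde\varphi+\operatorname{Cov}(\tilde\varphi,y)\,\tilde x_0+(\tilde x_1-\tilde x_0)/\alpha$$
satisfies $\|\varphi'-\varphi\|_\infty\le\tau$, where $\tau=C_2^D\alpha\le\varepsilon^2/4$ by the choice of $M$. There are two cases.

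- **Case 1:** $\varphi'$ is within $L^2$ distance $\sqrt\tau$ of $\operatorname{span}\{1,\tilde x_0\}$. Output $g=L(\tilde x_0)$. It is affine in $f$, and $\|g-y\|\le\|\varphi-y\|+\tau+\sqrt\tau$.
- **Case 2:** otherwise, output $g=L(\tilde x_0,\tilde x_1)$. Then $\|g-y\|\le\|\varphi'-y\|\le\|\varphi-y\|+\tau$. Write $g=\theta\varphi'+v$ with $v\in\operatorname{span}\{1,\tilde x_0\}$. Since $\|g\|\le1$, we have $|\theta|\le\tau^{-1/2}$. Hence $\|g-(\theta\varphi+v)\|_\infty\le\sqrt\tau$.

Both conclusions about $g$ follow in either case.

**Size.** There are $O(W+K^2)$ uses of Lemma 5, each with $O(\log M)$ nodes. There are also at most $3W$ nonlinear nodes, $O(\log M)$ nodes for the output, and the fixed frame. The total is $O(W\log M)$.

**Uniformity.** The frame is a finite sequence of merges of distinct positions. These positions are affine functions of $f$ whose coefficients depend continuously on the moments of order at most two.

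Under a small change of those moments, the triangle remains non-collinear. The net remains in its plane and remains $\delta_0R$-dense. The input nodes remain independent and $\rho_0$-placed, with payloads below $c_0\rho_0^2$. All other constants depend only on $\sigma$, $t_0$, the coefficients expressing the centered $f_j$ in the input basis, and supremum bounds on $o$ and on the unit vectors of $\Pi-o$. These are locally bounded. ∎

### Proof of Corollary 1

Clip $G$ to $[-1,1]$ with two more ReLU units. This does not increase its loss. All values and partial sums in $G$ are at most $B/2$ in magnitude, for a power of two $B=2^{O(p)}$. The circuit carries these values divided by $B$.

Large constant factors are realized by repeated doubling. A weighted sum thus needs $O(p)$ gates per weight and depth $O(p)$.

For ReLU units, let $|t|\le1$, $s_0=t$ and $s_{k+1}=(3s_k-s_k^3)/2$. This is the Newton–Schulz iteration. For $t>0$, the iterates stay in $(0,1]$, and each step multiplies $(1-s_k)/s_k$ by
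$$\frac{2-s_k-s_k^2}{3-s_k^2}\le\frac23 .$$
By oddness, $ts_k$ is within $(2/3)^k$ of $|t|$ for all $t$. So $(t+ts_k)/2$ approximates $\operatorname{ReLU}(t)$.

For logistic units, write $1/(1+e^{-v})=E_-/(E_-+E_+)$, where $E_\pm=\exp(-\operatorname{ReLU}(\pm v))$. Approximate $e^{-r}$ by $(1-r/2^k)^{2^k}$, using $k$ squarings. The denominator $d$ lies in $[1,2]$, and $1/d$ is approximated by
$$\frac12\prod_{j<k}\Big(1+(1-d/2)^{2^j}\Big).$$

In both cases, $O(p)$ gates give error $2^{-C'p}$, for any fixed $C'$. Later layers amplify errors by at most $2^{O(p)}$. We obtain a circuit with $O(Wp)$ gates and depth $O(Dp)$ that is uniformly within $\varepsilon/2$ of the clipped network. Apply Theorem 1 with accuracy $\varepsilon/2$ and $\log M=O(Dp)$.

The last claim follows because ReLU networks are dense in $L^2$ of the law of $f$. ∎

### Proof of Theorem 2

Here we identify functions that agree almost surely, use the essential supremum norm, and define $Z$ with $L$ and $Q$ nodes.

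Let $V$ be a finite-dimensional space of centered polynomials in $f$ that contains the centered components. Suppose $V\cap H$ is filled. Let $V^+$ be spanned by $V$ and the centered products of two elements of $V$. We show that $V^+\cap H$ is filled.

Consider four conditions on $x\in V$:

1. $\langle x,y\rangle\ne0$;
2. $1,x,x^2$ are linearly independent;
3. the quadratic weight of $Q(x)$ is nonzero;
4. $\langle y-Q(x),f_j\rangle\ne0$, for the index $j$ in A4.

By Cramer's rule, they amount to the non-vanishing of four polynomials in $x$. The first polynomial is nonzero by A2, and the others are nonzero by A4. The conditions are invariant under scaling. So they all hold on some nonempty relatively open set $U\subset V\cap H$ contained in $Z$.

For $x\in U$, the position $b_x$ of $Q(x)$ lies in $V^+$, and it lies in $Z$ by continuity. Since $Q(x)=\mathbb Ey+b_x/\|b_x\|^2$, condition 4 says that $\langle b_x,\hat f_j-b_x\rangle\ne0$.

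The centered squares of elements of $U$, together with $V$, span $V^+$. Indeed, a linear functional that annihilates them defines a quadratic form on $V$ vanishing on an open cone. That form is zero, and polarization shows that the functional vanishes on $V^+$. By condition 3, $V$ and the points $b_x$ also span $V^+$. Adding such points one at a time by Lemma 4 shows that $V^+\cap H$ is filled.

Start from the span of the centered components and iterate. For every $k$, the position of the best polynomial fit of degree at most $2^k$ lies in $Z$. By Lemma 1, greedy networks approach its loss. Polynomials are dense in $L^2$ of the law of $f$, so these losses tend to $\mathcal E^*$. ∎

### Proof of Theorem 3

Let $\mathcal E_N$ be the loss on the first half of the sample. Put
$$\Delta(g)=\mathcal E(g)-\mathcal E^*,\qquad\Delta_N(g)=\mathcal E_N(g)-\mathcal E_N(m),$$
and let $\bar g$ denote $g$ clipped to $[-1,1]$. We use two standard facts for labels in $[-1,1]$.

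**(a)** [9, Theorem 7.1] Selecting among $J$ predictors bounded by $1$, on $N$ independent samples, gives expected excess loss at most twice the smallest excess loss plus $O((1+\log J)/N)$.

**(b)** [9, Theorem 11.4 with Theorems 9.4 and 9.5] For a fixed linear space $V$ of dimension $d$, the variable $\Xi=\sup_{v\in V}\big(\Delta(\bar v)-2\Delta_N(\bar v)\big)_+$ satisfies $\mathbb E\,\Xi=O(d\log N/N)$.

By Hoeffding's inequality, the empirical moments lie in the neighborhood allowed by Theorem 1, except on an event of probability $O(e^{-cN})$. Outside that event, apply Theorem 1 to the empirical law with $\varepsilon=1/N$ and the smallest admissible power of two as the scale. The condition on $n$ makes the resulting network $g$ a candidate.

This network satisfies $\mathcal E_N(g)\le\mathcal E_N(\varphi)+O(1/N)$. It is also uniformly within $1/N$ of the fixed space $V=\operatorname{span}\{1,f_1,\dots,f_K,\varphi\}$. Clipping does not increase the loss, so
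$$\Delta(\bar g)\le2\Delta_N(\varphi)+\Xi+O(1/N).$$

All losses are bounded, so the exceptional event contributes $O(1/N)$ in expectation. Since $\mathbb E\Delta_N(\varphi)=\Delta(\varphi)$, fact (b) shows that the best candidate has expected excess loss at most $2\Delta(\varphi)+O(\log N/N)$.

Finally, the number of candidates satisfies $\log J=O(n\log(2n))$, and $n\ge\log N$. Fact (a) completes the proof. ∎
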